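# Asymptotically Optimal Tracking in Attractor Networks with Tuned Synaptic Depression and Facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term depression (STD) speeds up the response of a continuous attractor neural network (CANN) to a moving stimulus. We ask how close it can bring the network to the statistical limit of tracking. We study the one-dimensional Gaussian CANN with divisive normalization, started near the stimulus and driven by Poisson spikes of total rate $n\to\infty$. The plasticity is weak and tuned. It is slow compared with neural signaling and fast compared with the stimulus.

For a stimulus with white-noise acceleration, we prove that one STD process brings the error of the bump position within an explicit factor of the Bayes risk. The factor tends to 1 as the feedforward projection is broadened, and the result includes prediction across a delay on the time scale of STD. Finitely many depressing and facilitating processes achieve the same for smoother diffusions, without delay and to any tolerance.

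We also determine what each combination of processes can achieve. List them from fast to slow, after the static synapse, which counts as facilitating. If the list changes type $a$ times, the best worst-case squared error on sufficiently smooth paths has order $n^{-(2a+2)/(2a+3)}$. The lower bound holds in the nonlinear network for fixed dimensionless parameters, and in linear response for arbitrary parameters.

## 1 Introduction

A neural system that follows a moving object must average its noisy input over time. The longer it averages, the more its estimate lags behind the object. Statistical theory gives the best compromise between these two errors, and so provides a standard against which a circuit can be measured.

CANNs represent a continuous stimulus by the position of a bump of activity [1]. For a stimulus at rest, they can decode a population response nearly as well as an ideal observer [2]. Fung, Wong, Wang and Wu [3] added STD [4] to a solvable CANN. They found that the bump becomes mobile and follows a changing input faster, and they left the joint effect of STD and short-term facilitation (STF) for future work. Later studies compared the two kinds of plasticity [5]. They also showed that the bump lags, matches or leads a uniformly moving stimulus according to whether the network is below, at or above the onset of spontaneous motion [6, 7]. Adaptation gives similar anticipation [7, 8].

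How accurate can such a network be? Removing the lag at constant speed does not settle this, since the velocity changes and a mobile bump also follows noise. Existing constructions of optimal filters use networks designed around an internal model of the motion [9], or supply the velocity to the network [10, 11]. At a single synapse, STD has been interpreted as an optimal estimator of the presynaptic potential [12].

In this study we show that the network of [3], which has symmetric connections and no velocity input, can approach the performance of the best possible estimator. This holds in a limit of high input rate with weak, tuned plasticity and a broad feedforward projection. We obtain the required strength and time constant of STD in closed form. We then show that, in the same limit, the attainable rate of convergence is fixed by how often depression and facilitation alternate along the axis of time scales.

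Several ingredients are known. The spectrum of the Gaussian bump is from [1], and formal reductions of bump motion under slow feedback appear in [13, 14]. The target filters are those of Kalman and Bucy [15], and filtering of Gaussian-tuned Poisson spikes is treated in [16]. Cancelling bias by vanishing moments is standard in statistics [17], and recursive estimators with optimal rates were given in [18]. Our contribution is to prove that the nonlinear network attains these limits, and to identify the plasticity it needs to do so.

## 2 The Model

### 2.1 The Network

We take the interaction range as the unit of length, and put $g(x)=e^{-x^2/4}$ and $J(x)=\pi^{-1/2}e^{-x^2/2}$. Then $J*g^2=g$. Between input spikes, the synaptic input $u(x,t)$, $x\in\mathbb R$, obeys

$$\tau_s\partial_tu=-u+J*(P\,r[u]),\qquad r[u]=\frac{2u^2}{1+k\|u\|_2^2/\|g\|_2^2},\tag{1}$$

where $0<k<1$ is the strength of global inhibition. There are $M\ge0$ plasticity processes:

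$$P=\prod_{i=1}^M(1\mp q_i),\qquad \tau_i\partial_tq_i=-q_i+\beta_i(1-q_i)\,r[u].\tag{2}$$

The minus sign is used for a depressing process and the plus sign for a facilitating one. With one depressing process this is the model of [3] in rescaled units, with $k=\bar k$ and $\beta_1=4\bar\beta$. Solutions are global, because $0\le q_i\le1$ and $\int r[u]$ is bounded.

Write $f_z=f(\cdot-z)$. Without plasticity the network has the stationary bumps $U_z$, where

$$U=Ag,\qquad r[U]=Ag^2,\qquad A=(1+\sqrt{1-k})/k .$$

### 2.2 Input and Readout

The stimulus follows a path $X(t)$, $0\le t\le2$, with $X(0)=0$. It is encoded by a dense population of Poisson neurons with Gaussian tuning curves of width $b>0$. Thus the spike times $t_j$ form a Poisson process of rate $n$. The neuron that fires at $t_j$ prefers the stimulus

$$\xi_j=X(t_j)+b\zeta_j ,$$

where the $\zeta_j$ are standard normal. The path, the times and the $\zeta_j$ are independent. Each spike adds $\alpha I_{\xi_j}$ to $u$, where $I(x)=e^{-x^2/(2\ell^2)}$ and $\ell>0$ is the width of the feedforward projection.

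The estimate of the network is the bump position $z(t)=Z(u(\cdot,t))$. Here $Z(u)$ is the smallest maximizer of the overlap $y\mapsto\langle u,g_y^2\rangle$. At time 1, the risk of estimating the stimulus a time $\Delta\ge0$ ahead is

$$\mathcal R=\mathbb E\min\{|z(1)-X(1+\Delta)|^2,1\}.$$

A positive $\Delta$ describes compensation for a transmission delay. The Bayes risk $\mathcal R^*$ is the infimum of the same quantity over all functions of the spikes received by time 1.

### 2.3 The Scaling Limit

A *design* consists of a gain $\kappa>0$, rates $\nu_1>\dots>\nu_M>0$ and strengths $\mu_i\ne0$. Process $i$ is depressing if $\mu_i>0$ and facilitating if $\mu_i<0$. Given a design and an averaging time $h\asymp n^{-\theta}$ with $0<\theta<1$, we put $N=nh$, $\varepsilon=N^{-3/4}$ and

$$\tau_i=\frac h{\nu_i},\qquad \tau_s=\varepsilon h,\qquad \beta_i=\Big(\frac53\Big)^{3/2}\frac{\varepsilon|\mu_i|}{A},\qquad \alpha=\sqrt{\frac2{27}}\,\frac{\kappa A(1+\ell^2+b^2)^{3/2}}{\ell N}.\tag{3}$$

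All limits are taken as $n\to\infty$ with the design, $k$, $b$ and $\ell$ fixed. After a change of time unit, this describes synapses with fixed time constants, a slow stimulus and fast neural signaling.

To each design we attach the functions

$$Y(\lambda)=1-\sum_i\frac{\mu_i}{\lambda+\nu_i},\qquad \hat T(\lambda)=\frac{\kappa}{\lambda Y(\lambda)+\kappa},\tag{4}$$

and we let $T(s)$, $s\ge0$, be the inverse Laplace transform of $\hat T$.

- The design is *stable* if all zeros of $\lambda Y+\kappa$ have negative real part.
- Its *order* $d\ge1$ is the multiplicity of the zero of $\lambda Y$ at $\lambda=0$.
- Its *alternation number* $a$ is the number of sign changes in $1,-\mu_1,\dots,-\mu_M$.

Initially the network holds a bump together with its synaptic trace: $u=U_{z_0}$ and $q_i=\beta_ir[U_{z_0}]$. We assume throughout that $|z_0|\le z_*$, where $z_*>0$ is a small constant depending only on the design.

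## 3 Tracking with Dynamical Synapses

This section states the results. They are proved in Sec. 4.

### 3.1 Optimal Tracking and Prediction with Depression

We call $X$ a *diffusion of order* $m\ge2$ if it has zero initial data and

$$dX^{(m-1)}=f(t,X,\dots,X^{(m-1)})\,dt+\sigma\,dW,$$

where $W$ is a Brownian motion, $\sigma>0$, and $f$ is bounded and Lipschitz. Order 2 describes an object with inertia under random forces. The factor lost at the feedforward projection is

$$\chi=\frac{(1+\gamma)^3}{(1+2\gamma)^{3/2}}\ge1,\qquad \gamma=\frac{b^2}{1+\ell^2}.$$

It tends to 1 as $\ell\to\infty$. For $b=1$ and $\ell=2$ it is already below $1.05$.

**Theorem 1.** *Let $X$ be a diffusion of order 2. Put $h=(b^2/\sigma^2n)^{1/4}$ and $\Delta=\delta h$, with $\delta\ge0$ fixed.*

*(a) The Bayes risk satisfies $\mathcal R^*\sim\sigma^2h^3\,(\sqrt2+2\delta+\sqrt2\,\delta^2+\delta^3/3)$.*

*(b) The design with one depressing process and*
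$$\kappa=\sqrt2+\delta,\qquad \nu_1=1/\kappa,\qquad \mu_1=\nu_1+\delta$$
*is stable, and in the scaling (3) it satisfies $\limsup\mathcal R/\mathcal R^*\le\chi$.*

*(c) With this $h$, every stable design with $Y(0)\ne-\kappa\delta$ has $\mathcal R\ge cn^{-1/2}$ for large $n$. With the same $\Delta$ and any averaging time of order $n^{-\theta}$, $0<\theta<1$, every stable design without depression has $\mathcal R\ge cn^{-2/3}$ for large $n$.*

Since $\mathcal R^*\asymp n^{-3/4}$, depression improves the exponent of the error. The optimal design does not depend on the force $f$. In physical terms it is

$$\tau_1=\sqrt2\,h+\Delta,\qquad \beta_1=\beta_c\Big(1+\frac{\Delta\tau_1}{h^2}\Big),\qquad \beta_c=\Big(\frac53\Big)^{3/2}\frac{\tau_s}{A\tau_1}.\tag{5}$$

Without input, the reduced equation of Sec. 4.1 has the growth rates $0$ and $\mu_1-\nu_1$ at a resting bump. Hence $\beta_c$ is its threshold for spontaneous motion. Optimal tracking takes place at this threshold, and optimal prediction takes place above it.

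### 3.2 Smoother Stimuli

**Theorem 2.** *Let $X$ be a diffusion of order $m\ge3$. Put $h=(b^2/\sigma^2n)^{1/(2m)}$ and $\Delta=0$. Then*
$$\mathcal R^*\sim\frac{\sigma^2h^{2m-1}}{\sin(\pi/2m)}.$$
*For every $\eta>0$ there is a stable design, depending only on $m$ and $\eta$, for which $\limsup\mathcal R/\mathcal R^*\le(1+\eta)\chi$ in the scaling (3).*

### 3.3 The Alternation Law

Fix $L>0$. Let $\mathcal C_m$ be the class of $C^m$ paths with $X(0)=0$ and $|X^{(i)}|\le L$ for $1\le i\le m$.

**Theorem 3.** *Let $\Delta=0$ and $m\ge1$.*

*(a) Every design satisfies $d\le a+1$. Conversely, for every $a\ge0$ and any rates $\nu_1>\dots>\nu_a>0$, there is a stable design of order $a+1$. Its processes are depressing, facilitating, depressing, and so on, from fast to slow.*

*(b) Consider a stable design of order $d$ in the scaling (3), and put $j=\min(d,m)$. For $h\asymp n^{-1/(2j+1)}$,*
$$\sup_{X\in\mathcal C_m}\mathcal R\asymp n^{-2j/(2j+1)}.$$
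*No other exponent $\theta\in(0,1)$ gives a smaller order.*

*(c) Every estimator has worst-case risk at least $cn^{-2m/(2m+1)}$ on $\mathcal C_m$ for large $n$.*

Thus $m-1$ alternations are necessary for a fixed design to attain the minimax rate on $\mathcal C_m$, and with tuning they are sufficient. If unused processes may be switched off, the best rates on sufficiently smooth paths are as follows.

| Processes, from fast to slow | Best rate |
|---|---|
| none, or facilitation only | $n^{-2/3}$ |
| depression only, on any number of time scales | $n^{-4/5}$ |
| facilitation, depression | $n^{-4/5}$ |
| depression, facilitation | $n^{-6/7}$ |
| depression, facilitation, depression | $n^{-8/9}$ |

One might try to do better by letting the design itself depend on $n$. In linear response this does not help. Read (4) in the original time unit. Then $|1-\hat T(\mathrm i\omega)|^2$ measures the squared error on a sinusoidal path, and $\|T\|_2^2/n$ measures the noise.

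**Theorem 4.** *For each $m\ge1$ there is $c_m>0$ such that every stable design with $a=m-1$ satisfies*
$$\max_{\omega\in\{1,\dots,m\}}|1-\hat T(\mathrm i\omega)|^2+\frac{\|T\|_2^2}{n}\ \ge\ c_m\,n^{-2m/(2m+1)}\qquad(n\ge1).$$
*The constant is independent of $M$, $\kappa$, the rates and the strengths.*

## 4 Analysis

We first derive an equation for the bump position with an error bound. We then separate the tracking error into bias and noise, and compare both with the statistical limits.

In Secs. 4.1–4.3 time is measured in units of $h$. Spikes then arrive at rate $N$, the final time is $t_*=1/h$, and the stimulus is $X_h(t)=X(ht)$. For $t\le0$ we put $X_h(t)=0$ and $z(t)=z_0$.

The norm $\|\cdot\|$ is that of $H^1(\mathbb R)$. The symbol $\tilde O$ allows a factor that is a power of $\log n$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-p})$ for every $p$.

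### 4.1 The Motion of the Bump

The linearization of $u\mapsto-u+J*r[u]$ at $U$ is

$$\mathcal Lw=-w+2J*(gw)-kA\,g\,\frac{\langle g,w\rangle}{\|g\|_2^2}.$$

Put $\psi=-3(g^2)'/(A\int g^3)$. Then $\langle U,\psi'\rangle=1$. Since $J*(g^2)'=g'$, we also have $\langle\mathcal Lw,\psi\rangle=0$ for all $w$.

**Lemma 1.** *There are $C_0,c>0$ such that $\|e^{t\mathcal L}\|\le C_0$ for $t\ge0$, and $\|e^{t\mathcal L}w\|\le C_0e^{-ct}\|w\|$ whenever $\langle w,\psi\rangle=0$.*

*Proof.* The operator $\mathcal Kw=2J*(gw)$ is compact on $H^1$. It is self-adjoint on the larger space $L^2(g\,dx)$. Completing the square gives

$$\mathcal K(g\phi)(x)=2g(x)\,\mathbb E\,\phi(x/2+\zeta/\sqrt2),$$

with $\zeta$ standard normal. This is Mehler's operator. The functions $g(x)\mathrm{He}_j(\sqrt{3/2}\,x)$, $j\ge0$, therefore form an eigenbasis of $L^2(g\,dx)$, with eigenvalues $2^{1-j}$. They all lie in $H^1$.

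The last term of $\mathcal L$ has its range in the eigenspace $j=0$. It only changes that eigenvalue of $\mathcal L+1$, from $2$ to $2-kA=1-\sqrt{1-k}$. So $\mathcal L$ has a simple eigenvalue $0$ with left eigenvector $\psi$, and the rest of its spectrum is negative and bounded away from zero. Since $\mathcal L$ is bounded, the estimates follow. ∎

Define

$$K(s)=\sum_i\mu_i\nu_ie^{-\nu_is},\qquad F(y)=ye^{-3y^2/10},\qquad H(y)=(1+\gamma)^{3/2}\,ye^{-y^2/(2+2\ell^2)}.$$

Let $\Pi$ count the spikes. Let $\Omega$ be the event that every interval of length $\varepsilon$ in $[0,t_*]$ contains at most $4N\varepsilon$ spikes. As $N\varepsilon=N^{1/4}$, the Poisson tail bound shows that $\Omega$ holds w.h.p.

**Lemma 2.** *For large $n$, on $\Omega$ and for $0\le t\le t_*$,*

$$dz=\Big[\int_0^\infty K(s)F\big(z(t)-z(t-s)\big)\,ds\Big]dt+\frac\kappa N\sum_jH\big(\xi_j-z(t_j-)\big)\,\delta_{t_j}(dt)+dE,\tag{6}$$

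*where $|dE|\le C\varepsilon\,(dt+d\Pi/N)$.*

*Proof.* The overlap of $U_y$ with the translates of $g^2$ is a Gaussian, with a nondegenerate maximum at $y$. A small change of $u$ changes the overlap little in $C^2$. Hence $Z$ is smooth, with bounded first and second derivatives, on a tube of fixed radius around $\{U_y:y\in\mathbb R\}$. On this tube, with $z=Z(u)$,

$$\langle u,\psi_z\rangle=0,\qquad DZ(u)\phi=\frac{\langle\phi,\psi_z\rangle}{\langle u,\psi_z'\rangle},\qquad \|u-U_z\|\le C_1\inf_y\|u-U_y\|.\tag{7}$$

While $u$ stays in the tube, $r[u]$ is bounded, so (2) and (3) give $\|q_i\|_\infty\le C\varepsilon$.

We show that $\|u-U_z\|=O(\varepsilon)$ throughout. Choose $S$ with $C_0C_1e^{-cS}\le1/2$. Suppose that $u$ has stayed in the tube up to time $t$, and that $\|u(t)-U_{z(t)}\|\le B\varepsilon$. Put $w=u-U_{z(t)}$ on $[t,t+S\varepsilon]$, with the center frozen. Between spikes,

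$$\varepsilon\partial_tw=\mathcal L_{z(t)}w+O(\|w\|^2+\varepsilon),$$

where $\mathcal L_z$ is the translated operator. On $\Omega$ the jumps in this interval have total norm $O(\varepsilon)$, since $\alpha=O(1/N)$. Initially $w$ is orthogonal to $\psi_{z(t)}$. Duhamel's formula and Lemma 1 give $\|w\|\le C(B+1)\varepsilon$ on the interval, and

$$\|w(t+S\varepsilon)\|\le C_0e^{-cS}B\varepsilon+C_2\varepsilon+C(B+1)^2\varepsilon^2,$$

with $C_2$ independent of $B$. Take $B=4C_1C_2$. By (7), for small $\varepsilon$ the hypothesis holds again at time $t+S\varepsilon$. Induction proves the bound.

Integrating (2) now gives, uniformly in $x$,

$$q_i(\cdot,t)=\beta_iA\nu_i\int_0^\infty e^{-\nu_is}g^2_{z(t-s)}\,ds+O(\varepsilon^2).$$

Between spikes we apply (7) to $\partial_tu$. The denominator is $1+O(\varepsilon)$, and $\psi_z$ annihilates the term linear in $u-U_z$. Therefore

$$\dot z=-\varepsilon^{-1}\sum_i\operatorname{sgn}(\mu_i)\,\langle J*(q_iAg_z^2),\psi_z\rangle+O(\varepsilon).$$

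Using $J*\psi=-3g'/(A\int g^3)$, we find

$$-\langle J*(g_y^2Ag_z^2),\psi_z\rangle=\frac{\int g_y^2\,(g_z^3)'}{\int g^3}=\Big(\frac35\Big)^{3/2}F(z-y).$$

With (3), this gives the first term of (6). At a spike, $z$ jumps by $\alpha\langle I_\xi,\psi_z\rangle+O(\varepsilon/N)$. A Gaussian integral and (3) give $\alpha\langle I_\xi,\psi_z\rangle=\kappa H(\xi-z)/N$. ∎

### 4.2 The Tracking Error

Let the design be stable, and put $R=T/\kappa$. Substituting the stimulus for the bump position in the first term of (6) leaves the defect

$$D(t)=-X_h'(t)+\int_0^\infty K(s)F\big(X_h(t)-X_h(t-s)\big)\,ds .$$

**Proposition 3.** *Let $X$ belong to $\mathcal C_m$ or be a diffusion of order $m$, and let $\Delta=O(n^{-1/4})$. Suppose that w.h.p. $D(t)=\tilde O(he^{-ct}+h^p)$ on $[0,t_*]$, for some $c>0$ and $p\ge1$. Put*
$$\mathcal B=(R*D)(t_*)+X(1)-X(1+\Delta).$$
*Then*
$$\sqrt{\mathcal R}=\Big(\mathbb E\mathcal B^2+\frac{\chi b^2\|T\|_2^2}{N}\Big)^{1/2}+\tilde O(h^{p+2})+o(N^{-1/2}).\tag{8}$$
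*The errors are uniform over $\mathcal C_m$ if the hypothesis is.*

*Proof.* Put $e=z-X_h$. Gaussian integration gives

$$G(y):=\mathbb EH(y+b\zeta)=ye^{-y^2/(2+2\ell^2+2b^2)},\qquad \mathbb EH(b\zeta)^2=\chi b^2 .$$

Given $X$, the process

$$\mathcal M(t)=\frac1N\sum_{t_j\le t}H\big(b\zeta_j-e(t_j-)\big)+\int_0^tG(e(s))\,ds$$

is a martingale. Write $\nabla_se(t)=e(t)-e(t-s)$. Equation (6) becomes

$$de=\Big[-\kappa e+\int_0^\infty K(s)\nabla_se\,ds+D+Q\Big]dt+\kappa\,d\mathcal M+dE,$$

where

$$Q=\kappa\big(e-G(e)\big)+\int_0^\infty K(s)\big[F(\nabla_sX_h+\nabla_se)-F(\nabla_sX_h)-\nabla_se\big]ds .$$

The linear part is solved by the identity

$$\int_0^\infty K(s)(1-e^{-\lambda s})\,ds=\lambda\big(1-Y(\lambda)\big).\tag{9}$$

With $R_0(t)=\int_t^\infty T$, we obtain

$$e=z_0R_0+R*(D+Q)+R*(\kappa\,d\mathcal M+dE).\tag{10}$$

Decrease $c$ so that $R$, $R'$, $R_0$ and $(1+s^2)K$ are all $O(e^{-4cs})$.

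*The forcing terms.* On $\Omega$ we have $R*dE=O(\varepsilon)$. For the martingale we use Bernstein's inequality [19]: if the jumps are at most $a_0$ and the predictable variation is at most $v_0$, then a deviation $y$ has probability at most $2\exp[-y^2/(2v_0+2a_0y)]$. For fixed $t$, it applies to $\int_0^{\cdot}R(t-s)\,d\mathcal M(s)$ with $a_0,v_0=O(1/N)$. So w.h.p. $R*d\mathcal M=\tilde O(N^{-1/2})$ on a grid of spacing $\varepsilon$. On $\Omega$ this function varies by $O(\varepsilon)$ between grid points, so the bound holds on all of $[0,t_*]$.

*The nonlinear term.* W.h.p. $|X_h'|\le v$ for a deterministic $v=\tilde O(h)$. Since $|F'(y)-1|\le Cy^2$,

$$|Q|\le C|e|^3+C\int_0^\infty|K(s)|\,|\nabla_se|\,\big(v^2s^2+|\nabla_se|^2\big)\,ds.\tag{11}$$

All terms on the right of (10) other than $R*Q$ are bounded by $C\omega(t)$, where

$$\omega(t)=\big(|z_0|+\tilde O(h)\big)e^{-ct}+\tilde O(h^p+N^{-1/2}).$$

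Put $\omega(t)=\omega(0)$ for $t<0$, so that $\omega(t-s)\le e^{cs}\omega(t)$. Let $B(t)$ be the supremum of $|e|/\omega$ up to time $t$. As long as $|e|\le e_0$, equations (10) and (11) give

$$B\le C+C(e_0^2+v^2)B.$$

Choose $e_0$ so small that this implies $B\le2C$. Then choose $z_*$ so small that $2C\omega(0)\le e_0/2$ for large $n$. The jumps of $e$ are $O(1/N)$, so $|e|$ never reaches $e_0$. Thus $|e|\le2C\omega$ on $[0,t_*]$. Inserting this bound into (11) gives

$$|(R*Q)(t_*)|\le C\omega(t_*)\big(\omega(t_*)^2+v^2\big)=\tilde O(h^{p+2})+o(N^{-1/2}).$$

*The noise.* Put $\Xi=N^{-1}\sum_{t_j\le t_*}T(t_*-t_j)H(b\zeta_j)$. This variable is independent of $X$, has mean zero, and has variance $(1+o(1))\chi b^2\|T\|_2^2/N$. As $H$ is bounded and Lipschitz, the martingale isometry gives

$$\mathbb E\big|(T*d\mathcal M)(t_*)-\Xi\big|^2\le\frac CN\int_0^{t_*}T(t_*-s)^2\,\mathbb E\min\{e(s)^2,1\}\,ds=o(1/N).$$

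Since $\varepsilon=o(N^{-1/2})$, on an event of high probability the estimation error equals $\mathcal B+\Xi$, up to a term of the size stated in (8) in $L^2$. On this event the error is less than 1. The complement contributes less than any power of $n$, because the loss is bounded and $\mathcal B$ and $\Xi$ have bounded fourth moments. ∎

### 4.3 The Cancellation of the Bias

Let $D_1$ be the defect with $F(y)$ replaced by $y$. By (9),

$$R*D_1=T*X_h-X_h.\tag{12}$$

The conditions that cancel the linear bias also cancel the nonlinear bias, as the next lemma shows.

**Lemma 4.** *The following estimates hold on $[0,t_*]$ for some $c>0$.*

*(a) If $X\in\mathcal C_m$ and $j=\min(d,m)$, then $D=O(he^{-ct}+h^j)$, uniformly in $X$.*

*(b) If $X$ is a diffusion of order $m\le d$, then w.h.p. $D=\tilde O(he^{-ct}+h^{m-1/2})$ and $D-D_1=\tilde O(he^{-ct}+h^m)$.*

*(c) If $X$ is a diffusion of order 2, then for every design, w.h.p. $D=\tilde O(h)$ and $D-D_1=\tilde O(h^3)$.*

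*Proof.* Part (c), and part (a) with $j=1$, follow from $|F(y)|\le|y|$ and $|F(y)-y|\le|y|^3$. In the other cases $d\ge2$. Expanding (9) at $\lambda=0$ shows that

$$\int_0^\infty K(s)\,p(s)\,ds=p'(0)\tag{13}$$

for every polynomial $p$ of degree less than $d$ with $p(0)=0$.

For (a), put $\phi(s)=F(\nabla_sX_h(t))$. Then $\phi(0)=0$, $\phi'(0)=X_h'(t)$, and $\phi^{(i)}=O(h^i)$ on $[0,t]$ for $1\le i\le j$. By (13), the Taylor polynomial of $\phi$ of degree $j-1$ cancels $-X_h'(t)$ exactly. The remainder contributes $O(h^j)$ from $s\le t$, and $O(he^{-ct})$ from $s>t$.

For (b), Gaussian tail bounds show that w.h.p. $X',\dots,X^{(m-1)}$ are $\tilde O(1)$, and that $X^{(m-1)}$ oscillates by $\tilde O(h^{1/2})$ on intervals of length $h$. Let $p(s)$ be the Taylor polynomial of $\nabla_sX_h(t)$ of degree $m-1$. For $s\le t$,

$$\nabla_sX_h(t)-p(s)=\tilde O(h^{m-1/2})(1+s)^m .$$

Thus (13) gives $D_1=\tilde O(he^{-ct}+h^{m-1/2})$.

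Now put $F_3(y)=F(y)-y$. Since $F_3'(y)=O(y^2)$, replacing $F_3(\nabla_sX_h)$ by $F_3(p(s))$ costs $\tilde O(h^{m+3/2})(1+s)^C$. The Taylor polynomial of $F_3(p(s))$ of degree $m-1$ has no constant or linear term, so it integrates to zero by (13). Its remainder is $\tilde O(h^m)(1+s)^C$. The range $s>t$ again contributes $\tilde O(he^{-ct})$. ∎

### 4.4 Attaining the Bayes Risk

We now prove Theorems 1 and 2. Let $X$ be a diffusion of order $m$, and take $\delta=0$ if $m\ge3$. Put $\varrho=\sigma^2h^{2m-1}$. The choice of $h$ gives $b^2/N=\varrho$.

*The risk of the network.* Call an exponentially decaying kernel $T$ *matched* if $\hat T(\lambda)=e^{\delta\lambda}+O(\lambda^m)$ at $0$. For a design, this means $d\ge m$ when $\delta=0$, and $Y(0)=-\kappa\delta$ when $m=2$. Put

$$\pi_m(s)=\frac{s_+^{m-1}}{(m-1)!},\qquad \Lambda=T*\pi_m-\pi_m(\cdot+\delta).$$

The function $\Lambda$ vanishes for $s<-\delta$, and it decays exponentially if $T$ is matched. If $y=\pi_m*dy^{(m-1)}$, then

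$$(T*y)(t)-y(t+\delta)=\int\Lambda(t-s)\,dy^{(m-1)}(s).\tag{14}$$

We apply this to $X_h$, for which $dX_h^{(m-1)}=\sqrt\varrho\,d\widetilde W+O(h^m)\,dt$ with $\widetilde W$ a Brownian motion. By (12) and Lemma 4, $\mathbb E\mathcal B^2\sim\varrho\|\Lambda\|_2^2$. Proposition 3 applies with $p=1$ if $m=2$, and with $p=m-\frac12$ otherwise. So every stable matched design has

$$\mathcal R\sim\varrho\,\big(\|\Lambda\|_2^2+\chi\|T\|_2^2\big).\tag{15}$$

*The target filter.* Let $B_m$ be the Butterworth polynomial. It is monic, its zeros lie in the open left half-plane, and

$$B_m(\lambda)B_m(-\lambda)=1+(-1)^m\lambda^{2m}.$$

Its coefficient of $\lambda^{m-1}$ is $\kappa_*=1/\sin(\pi/2m)$. Define a matched kernel $T_*$ by

$$\hat T_*=1-\frac{\lambda^m}{B_m}\quad(\delta=0),\qquad\quad \hat T_*=\frac{(\sqrt2+\delta)\lambda+1}{\lambda^2+\sqrt2\lambda+1}\quad(m=2).$$

The two formulas agree when both apply. Let $\Lambda_*$ correspond to $T_*$. We claim that

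$$(-1)^mT_*^{(m)}(s)=-\Lambda_*(s)\qquad(s>0).\tag{16}$$

Indeed, the Laplace transform of $T_*^{(m)}$ on $(0,\infty)$ is the strictly proper part of $\lambda^m\hat T_*$. Polynomial division shows that both sides of (16) have transform $1/B_m$ in the first case, and $(\delta\lambda+1+\sqrt2\delta)/B_2$ in the second.

Define $y(-s)=T_*(s)$ for $s\ge0$. Extend $y$ to $[0,\delta]$ as a $C^{m-1}$ function with $y^{(m)}(-s)=-\Lambda_*(s)$. By (16), this relation then holds for all $s>-\delta$. Equation (14) at $t=0$ gives

$$y(\delta)=\|T_*\|_2^2+\|\Lambda_*\|_2^2=:V.\tag{17}$$

For $\delta=0$ we get $V=T_*(0)=\kappa_*$. For $m=2$ we have $y(0)=\sqrt2+\delta$, $y'(0)=1+\sqrt2\delta$, and $y''(t)=\delta-t$ on $[0,\delta]$. Hence $V=\sqrt2+2\delta+\sqrt2\delta^2+\delta^3/3$.

*The lower bound.* We return to the original time unit, and first take $f=0$. Given the spike times, all variables are jointly Gaussian. So the posterior of $X(1+\Delta)$ is normal, with a variance $v_n$ that depends only on the times. For a function $\phi$ with zero initial data and $\phi^{(m)}\in L^2$, consider

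$$S=\frac1\sigma\int_0^{1+\Delta}\phi^{(m)}\,dW-\frac1b\sum_{t_j\le1}\phi(t_j)\zeta_j .$$

It is uncorrelated with every observed $\xi_j$. Its covariance with $X(1+\Delta)$, and hence with the posterior residual, is $\phi(1+\Delta)$. The mean square of the residual minus $S$ is nonnegative, so

$$v_n\ge2\phi(1+\Delta)-\frac1{\sigma^2}\int_0^{1+\Delta}(\phi^{(m)})^2-\frac1{b^2}\sum_{t_j\le1}\phi(t_j)^2 .$$

Take $\phi(t)=\varrho\,y((t-1)/h)$, multiplied by a fixed smooth cutoff that vanishes near $0$ and equals 1 for $t\ge1/2$. The cutoff has an exponentially small effect. After division by $\varrho$, the three terms tend to $2V$, $\|\Lambda_*\|_2^2$ and $\|T_*\|_2^2$. The last limit is in probability, since the variance is $O(1/N)$. By (17), $v_n/\varrho\ge V-o(1)$ in probability.

For a normal posterior, a symmetric loss that increases with distance is minimized at the mean. Hence, for each fixed $C$ and every estimator $\hat X$,

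$$\mathbb E\Big[\min\{|\hat X-X(1+\Delta)|^2/\varrho,\,C\}\ \Big|\ \text{spikes}\Big]\ge\mathbb E\min\{V\zeta^2,C\}-o(1)\tag{18}$$

in probability, with an error independent of $\hat X$.

For general $f$, let $\Gamma_t$ be the Girsanov density of the path up to time $t$ relative to the case $f=0$. Then $\Gamma_{1+\Delta}\to\Gamma_1$ in $L^1$. Moreover, $\Gamma_1$ is an $L^1$ limit of bounded continuous nonnegative functions of finitely many values $X(t)$, $0<t<1$. Each such value is estimated consistently by averaging nearby $\xi_j$. So there are functions $\hat\Gamma_n\ge0$ of the spikes with $\mathbb E|\Gamma_{1+\Delta}-\hat\Gamma_n|\to0$.

The loss in (18) is bounded, so we may replace the density by $\hat\Gamma_n$ at a cost $o(1)$ and then condition on the spikes. The $\hat\Gamma_n$ are uniformly integrable and their means tend to 1. Using (18) and letting $C\to\infty$, we obtain

$$\liminf\mathcal R^*/\varrho\ge V.\tag{19}$$

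*Proof of Theorem 1.* For the design in (b), formula (4) gives $\hat T=\hat T_*$, and the design is stable. By (15), $\limsup\mathcal R/\varrho\le\chi V$. With (19), this proves (b). The Bayes risk does not depend on $\ell$, so letting $\ell\to\infty$ proves (a).

For (c), take any stable design and any averaging time $h\asymp n^{-\theta}$. We have $\int T=1$ and $\int sT(s)\,ds=Y(0)/\kappa$. By (12) and Lemma 4(c),

$$\mathcal B=-\big(\Delta+hY(0)/\kappa\big)X'(1)+o(h+\Delta)\quad\text{in }L^2 ,$$

and $\mathbb EX'(1)^2>0$. If $\Delta=\delta h$ and $Y(0)\ne-\kappa\delta$, then (8) gives $\mathcal R\ge ch^2$. Without depression, $Y(0)\ge1$, and (8) gives $\mathcal R\ge c(h^2+1/(nh))\ge c'n^{-2/3}$. ∎

*Proof of Theorem 2.* On the imaginary axis $|\lambda^m/B_m|<1$. By the maximum principle, the same holds in the closed right half-plane. So $B_m-\lambda^m$ has no zero there. Put

$$Y_*=\frac{\kappa_*\lambda^{m-1}}{B_m-\lambda^m},\qquad\text{so that}\qquad \frac{\kappa_*}{\lambda Y_*+\kappa_*}=\hat T_* .$$

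Then $1-Y_*$ is the Laplace transform of a real continuous function $w_*=O(e^{-2\nu s})$, for some $\nu>0$.

Apply the Weierstrass theorem to $e^{\nu s}w_*$ in the variable $e^{-\nu s}$. For any $\eta'>0$, it gives a finite sum $w=\sum_{i\ge1}c_ie^{-i\nu s}$ with $|w-w_*|\le\eta'e^{-\nu s}$. The moments of order $0,\dots,m-2$ of $e^{-\nu s},\dots,e^{-(m-1)\nu s}$ form an invertible matrix of Vandermonde type. After changing $c_1,\dots,c_{m-1}$ by $O(\eta')$, we may therefore assume that these moments of $w$ and $w_*$ agree.

Take the design with gain $\kappa_*$, rates $i\nu$ and strengths $c_i$, omitting zero terms and reordering. In the closed right half-plane,

$$Y-Y_*=O\big(\eta'\min\{1,|\lambda|^{m-1}\}\big),\qquad |\lambda Y_*+\kappa_*|\ge c(1+|\lambda|).$$

For small $\eta'$ the design is thus stable and has order at least $m$. Both $\hat T-\hat T_*$ and $(\hat T-\hat T_*)/\lambda^m$ are $O(\eta'/(1+|\lambda|))$. By Plancherel's theorem, $T$ and $\Lambda$ are within $O(\eta')$ of $T_*$ and $\Lambda_*$ in $L^2$. Equations (15) and (19) give the bound on $\mathcal R/\mathcal R^*$. Letting $\eta'\to0$ and $\ell\to\infty$ gives the formula for $\mathcal R^*$. ∎

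### 4.5 Counting Alternations

The next lemma is a form of Descartes' rule of signs that also controls $Y$ on the imaginary axis.

**Lemma 5.** *For every design, $Y=p\,Y_0$, where $p$ is a polynomial of degree $a$, $Y_0(0)\ne0$, and $|Y_0(\mathrm i\omega)|$ is positive and nonincreasing for $\omega\ge0$.*

*Proof.* Put $\mu_0=-1$ and $\nu_0=\infty$. Suppose that $\mu_{i-1}$ and $\mu_i$ have the same sign. Then $Y$ has opposite signs near the two ends of $(-\nu_{i-1},-\nu_i)$, so it has a zero $-\omega_i$ there, with $\omega_i>\nu_i$. This occurs for $M-a$ indices $i$.

Let $Y_0$ be the product of $(\lambda+\omega_i)/(\lambda+\nu_i)$ over these indices and of $1/(\lambda+\nu_i)$ over the others. Each factor has decreasing modulus along the positive imaginary axis. The numerator of $Y$ has degree $M$, so $Y/Y_0$ is a polynomial of degree $a$. ∎

*Proof of Theorem 3.* (a) Lemma 5 gives $d\le a+1$. For the converse, take $Y=\lambda^a/\prod_{i=1}^a(\lambda+\nu_i)$. Its partial fractions give

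$$\mu_i=-\frac{(-\nu_i)^a}{\prod_{l\ne i}(\nu_l-\nu_i)},$$

which has sign $(-1)^{i-1}$. Stability concerns the zeros of $\lambda^{a+1}+\kappa\prod_i(\lambda+\nu_i)$. As $\kappa\to\infty$, $a$ of them tend to the points $-\nu_i$. The sum of all the zeros is $-\kappa$, so the remaining one also has negative real part for large $\kappa$.

(c) Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Put $h_0=n^{-1/(2m+1)}$. For a small constant $c_0$, the paths $X=0$ and $X(t)=c_0h_0^m\phi((t-1)/h_0)$ both belong to $\mathcal C_m$. They differ by $c_0h_0^m$ at time 1. The Kullback–Leibler divergence of their spike laws is

$$\mathrm{KL}=\frac n{2b^2}\int_0^1X^2=O(1).$$

Every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ [17, Theorem 2.2]. Hence the worst-case risk is at least $ch_0^{2m}$.

(b) Lemma 4(a) and Proposition 3 give $\sup\mathcal R\le C(h^{2j}+1/(nh))$, which is the upper bound. If $m\le d$, the lower bound is (c).

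If $d<m$, take $X(t)=c_0[(t-1)^d-(-1)^d]$, which belongs to $\mathcal C_m$ for small $c_0$. For this path,

$$\nabla_sX_h(t)=O\big(h^d(1+|t-t_*|+s)^d\big),$$

so $(R*(D-D_1))(t_*)=O(h^{3d})$. By (12),

$$\mathcal B=c_0h^d\int_0^\infty T(s)(-s)^d\,ds+o(h^d)=c_0h^d\,\hat T^{(d)}(0)+o(h^d).$$

The function $1-\hat T=\lambda Y/(\lambda Y+\kappa)$ vanishes to order exactly $d$, so $\hat T^{(d)}(0)\ne0$. For every $\theta$, formula (8) now gives

$$\mathcal R\ge c\big(h^{2d}+1/(nh)\big)\ge c'n^{-2d/(2d+1)}.\qquad∎$$

*Proof of Theorem 4.* Let $\eta$ be the maximum of $|1-\hat T(\mathrm il)|$ over $l=1,\dots,m$. It is positive, because the polynomial $p$ of Lemma 5 has only $m-1$ zeros. The claim is immediate if $\eta$ exceeds a constant depending on $m$. So we may assume that $\eta$ is small.

Since $\lambda Y/\kappa=(1-\hat T)/\hat T$, we have $|Y(\mathrm il)|\le2\kappa\eta$ for $l=1,\dots,m$. Interpolate $p$ at these $m$ points by Lagrange's formula, and use the monotonicity of $|Y_0|$. This gives

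$$|\omega Y(\mathrm i\omega)|\le C_m\kappa\eta\,\omega^m\qquad(\omega\ge m).$$

Hence $|\hat T(\mathrm i\omega)|\ge1/2$ for $m\le\omega\le(C_m\eta)^{-1/m}$. By Plancherel's theorem, $\|T\|_2^2\ge c\eta^{-1/m}$ with $c$ depending only on $m$. Minimizing $\eta^2+c\eta^{-1/m}/n$ over $\eta$ proves the theorem. ∎

## 5 Conclusions and Discussions

We have shown that, in the limit (3), the faster tracking found in [3] can be tuned to approach the Bayes risk. The trace of depression left behind the bump supplies the velocity information that a Kalman filter keeps in a separate variable. The phase diagram thereby acquires a statistical meaning. The onset of spontaneous motion is where the network estimates the present position best, and the moving phase is where it predicts best. Equation (5) relates the recovery time and the strength of STD to the delay that the circuit must compensate.

The alternation law describes the joint effect of STD and STF on tracking. Adding more depressing time scales does not improve the exponent of the error. Adding facilitation can improve it, but only if the facilitation is slower than a depressing process. This is the ordering used in the synaptic model of working memory [20], so the same kind of synapse may also serve for following smooth motion.

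The results have definite limits. They are asymptotic, they assume tuned parameters and a start near the stimulus, and all noise enters through the input. The lower bounds for networks concern the bump position as readout, and for designs that vary with $n$ they are proved only in linear response. It remains open how much is lost at a fixed ratio $\tau_i/\tau_s$, and whether a local learning rule can find the tuning (5).
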